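# Limits of Approximation for the Covering Path Problem on a Convex Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the covering path problem on a convex grid of area $A$ and perimeter $P$. For a fixed coverage radius and all cost weights, Zeng, Smilowitz and Chopra obtain the approximation ratio $1+O(P/A)$. We prove that the exponent of $P/A$ is best possible. For every fixed integer radius $k\ge 3$ and every $0<\eta<1$, no polynomial-time algorithm has ratio $1+(P/A)^{1+\eta}$ unless $\mathsf P=\mathsf{NP}$. The weights are part of the input, and the result holds even when a stop costs at most $P^{\eta}$ units of length and $P\le 8\sqrt A$.

## 1. Introduction

In the covering path problem (CPP), a vehicle must stop within a given distance of every point of a region, and it pays for its stops and for the distance it drives. The problem goes back to Current [3]. Zeng, Chopra and Smilowitz [10] study it on rectangles under the $l_1$ metric as a model of school bus routing, and Zeng, Smilowitz and Chopra [11] treat other shapes. The best guarantee in [11] is for convex grids, where the error is proportional to the perimeter. We ask whether a more careful algorithm can do substantially better there.

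We use the model of [11].

**Definition 1 (Convex grid).** A *grid* is a finite union of unit squares with integer corners. It is *convex* if it is connected and every horizontal or vertical line meets it in a segment, a point or not at all.

**Definition 2 (CPP).** Let $G$ be a grid, $k>0$ a radius and $\alpha,\beta>0$ weights. A *covering path* is a sequence of $T$ stops in $G$ such that each point of $G$ is within $l_1$ distance $k$ of a stop. Its cost is $\alpha L+\beta T$, where $L$ is its $l_1$ length. The least cost is denoted by $\mathrm{OPT}(G)$.

A grid is given as a list of its unit squares, so polynomial time allows time polynomial in the area. For a convex grid with area $A>2k^2$ and perimeter $P$, it is shown in [11] that

$$\sigma(A-2k^2)\le \mathrm{OPT}(G)\le \sigma(A+16kP+32k^2),\qquad \sigma=\min_{0<d\le 2k}\frac{\alpha d+\beta}{d(2k-d/2)}. \tag{1}$$

The upper bound comes from an explicit up-and-down path. For fixed $k$, this path has additive error $O(\sigma P)$ and ratio $1+O(P/A)$, uniformly in $\alpha$ and $\beta$.

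Earlier hardness results for related covering problems use regions with holes or with complicated boundaries. Covering a region with holes by unit squares has long been known to be NP-hard [5]. Fekete, Mitchell and Schmidt [4] prove NP-hardness on general polyominoes when travel cost is added. The closest work is that of Abrahamsen and Stade [2]. They show that covering a simple polygon by pieces that fit in axis-parallel unit squares is NP-hard, and that *packing* such squares is NP-hard even in orthogonally convex polygons. Approximation schemes for these covering models appear in [1, 4].

None of these results applies to the CPP on a convex grid. Apart from the missing convexity, an $l_1$ ball is a square turned by $45^\circ$, so a convex grid has no pockets shaped like the covering squares.

We take two ideas from [2]. One is to count squares against a lattice of reference points. The other is to let rows and columns of squares pull on each other. The source of hardness is different: we reduce from a numerical matching problem, and the boundary does little more than set an interval of positions for each row and each column.

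In Section 2, we prove that a problem about arrays of sliding squares is NP-hard. In Section 3, we realize these arrays inside convex grids for every fixed integer $k\ge3$. We deduce that the additive error $\sigma P^{1-\eta}$ and the ratio $1+(P/A)^{1+\eta}$ are NP-hard to achieve. The ratio $\beta/\alpha$ grows slowly with the size of our instances, and we do not treat the case where it is constant.

## 2. Hardness of Sliding Arrays

Start from a tiling of the plane by equal squares. Move the square in column $i$ and row $j$ to the right by $a_{ij}$ and up by $b_{ij}$. The following conditions describe when the squares still cover the plane.

**Definition 3 (Sliding array).** Real numbers $a_{ij},b_{ij}$ form a *sliding array* if, for all $i,j$:

- **(C1)** $a_{i+1,j}\le a_{ij}$ and $b_{i,j+1}\le b_{ij}$;
- **(C2)** $a_{i+1,j}>a_{i,j+1}$ and $b_{i+1,j+1}>b_{ij}$ do not both hold;
- **(C3)** $a_{i+1,j+1}>a_{ij}$ and $b_{i,j+1}>b_{i+1,j}$ do not both hold.

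Condition (C1) forbids gaps within a row or column. The other two forbid the pinwheel-shaped holes that four squares can leave around a corner.

We reduce from Numerical Matching with Target Sums (NMTS). An instance consists of three multisets $X,Y,Z$ of positive integers, all of the same size. The question is whether their elements can be partitioned into triples $(x,y,z)\in X\times Y\times Z$ with $x+y=z$. NMTS is NP-complete even when the numbers are written in unary [7, problem SP17].

We may assume that $\sum X+\sum Y=\sum Z$ and that each element of $Z$ is a sum $x+y$, since otherwise the answer is no. We may also assume that no number occurs in two of the multisets. To arrange this, take $M$ larger than all the numbers and add $M$, $2M$ and $3M$ to the elements of $X$, $Y$ and $Z$, respectively.

**Theorem 1.** *From a unary NMTS instance one can compute, in polynomial time, integers $n\ge1$ and $m>512$, bounds $a_j^-\le a_j^+$ in $\{0,2\}$, and bounds $b_i^-\le b_i^+$ in $\{-4,-2,0\}$, with the following properties. The numbers $m,n$ are polynomially bounded.*

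*(a) We have $a_j^\pm=0$ unless $0\le j<m$, and $b_i^\pm=0$ unless $0<i<n$. Also $|b^\pm_{i+1}-b^\pm_i|\le2$ for all $i$.*

*(b) For a yes-instance, there is a sliding array on $\mathbb Z^2$ with even integer entries such that*

$$a_j^-\le a_{ij}\le a_j^+,\qquad b_i^-\le b_{ij}\le b_i^+. \tag{2}$$

*(c) For a no-instance, no real numbers $a_{ij},b_{ij}$ with $0\le i\le n$ and $0\le j<m$ satisfy (C1), (C2) and the inequalities (2) relaxed by $1/2$.*

The idea of the proof is as follows. The bounds force the displacement to jump inside certain bands of rows and of columns, and each jump traces a monotone staircase across the array. By (C2), when a horizontal and a vertical staircase cross, one of them must take a step. The width of a band limits the number of steps. Two vertical staircases with overlapping bands can either stay apart or run together, and in the latter case one step crosses both. We encode NMTS in these choices.

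### 2.1 Splitting Triples

List all triples $(x_h,y_h,z_h)$, $h=1,\dots,q$, of elements with $x_h+y_h=z_h$, treating repeated numbers as different elements. Form a multiset $\Lambda$ by removing $Z$ from the multiset $\{z_1,\dots,z_q\}$ and adding $X$ and $Y$. Then $|\Lambda|\le 2q$ and $\sum\Lambda=\sum_h z_h$.

Let a *split* triple contribute the two numbers $x_h,y_h$, and let an *unsplit* triple contribute $z_h$. No number occurs in two of $X,Y,Z$. Hence the answer is yes exactly when some choice of split triples makes the multiset of contributions equal to $\Lambda$.

Let $U=\max Z\ge3$ and $p=U^2$. Put $g(x)=x(2U-x)$ for $0\le x\le U$, and

$$c_t=|\{\nu\in\Lambda: g(\nu)\ge t\}|\qquad(1\le t\le p).$$

**Proposition 1.** *Suppose that each triple $h$ receives either one subset of $\{1,\dots,p\}$ of size at least $g(z_h)$, or two subsets of sizes at least $g(x_h)$ and $g(y_h)$. If each $t$ lies in at most $c_t$ of these subsets, then the NMTS instance is a yes-instance.*

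*Proof.* The function $g$ is increasing and strictly concave. The weights $\omega_t=g^{-1}(t)-g^{-1}(t-1)$ are therefore positive and strictly increasing. For an integer $1\le\nu\le U$, the set $\{1,\dots,g(\nu)\}$ has weight $\nu$, and every other set of at least $g(\nu)$ elements is heavier.

Since $x_h+y_h=z_h$, the subsets have total weight at least $\sum_h z_h$. Their total weight is also at most

$$\sum_t c_t\omega_t=\sum\Lambda=\sum_h z_h .$$

So each subset is an initial segment of exactly the stated size, and each $t$ lies in exactly $c_t$ subsets. The multiset of sizes is then $g(\Lambda)$. Splitting the triples that received two subsets makes the contributions equal to $\Lambda$. $\square$

This is the equality case of the majorization argument behind the Gale–Ryser theorem [6, 9].

### 2.2 Bands and Bounds

Put $n=3p(q+1)$ and $m=3n(p+1)$, so that $m>512$. Triple $h$ has two *column bands* $[l_e,r_e]$, for $e\in\{2h-1,2h\}$, given by

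$$\begin{aligned}
l_{2h-1}&=3ph, & r_{2h-1}&=l_{2h-1}+1+p-g(x_h),\\
l_{2h}&=3ph+g(z_h)-g(x_h), & r_{2h}&=l_{2h}+1+p-g(y_h).
\end{aligned}$$

These satisfy

$$l_{2h-1}<l_{2h}<r_{2h-1}<r_{2h}\le 3ph+2p,\qquad r_{2h-1}-l_{2h}-1=p-g(z_h). \tag{3}$$

For $1\le t\le p$, *row band* $t$ is $[j_t,j_t']$, where $j_t=3nt$ and $j'_t=j_t+c_t+1$. Note that $c_t<n$.

Let $\theta_i=|\{h:3ph-1\le i\}|+|\{h:3ph\le i\}|$. The column bounds are

$$b_i^+=2|\{e:l_e<i\}|-2\theta_i,\qquad b_i^-=2|\{e:r_e\le i\}|-2\theta_i .$$

For the rows, put $a_j^+=2$ if $j_t-n\le j<j_t'$ for some $t$, and put $a_j^-=2$ if $j=j_t$ for some $t$. All other row bounds are $0$.

### 2.3 Proof of Theorem 1

*Part (a).* For $3ph\le i\le 3p(h+1)-2$ we have $\theta_i=2h$, and both counts in the column bounds lie between $2h-2$ and $2h$. At $i=3ph-1$ both bounds equal $-2$. For all remaining $i$ both vanish. Each of the two counts, and also $\theta_i$, grows by $0$ or $1$ when $i$ grows by $1$. This proves the claims about columns. The claim about rows holds because $j_1-n>0$ and $j_p'<m$.

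*Part (b).* Choose the split triples so that the contributions equal $\Lambda$. Give each column band $e$ a starting column $o_e$ and a duration $s_e$:

- If $h$ is split, put $(o_{2h-1},s_{2h-1})=(l_{2h-1},g(x_h))$ and $(o_{2h},s_{2h})=(l_{2h},g(y_h))$.
- If $h$ is unsplit, give both of its bands the pair $(l_{2h},g(z_h))$.

By (3), we always have $l_e\le o_e\le o_e+p-s_e<r_e$. The set $O_t=\{o_e:s_e\ge t\}$ has exactly $c_t$ elements. For $i,j\in\mathbb Z$, define the staircases

$$\rho_t(i)=j_t+|\{o\in O_t:o\ge i\}|,\qquad 
\pi_e(j)=o_e+|\{t: s_e<t\le p,\ j>\rho_t(o_e+t-s_e)\}|.$$

Then $\rho_t$ is nonincreasing with values in $[j_t,j'_t)$, and $\pi_e$ is nondecreasing with values in $[l_e,r_e)$. We claim that there are no $e,t,i,j$ with

$$\rho_t(i)=\rho_t(i+1)=j\quad\text{and}\quad \pi_e(j)=\pi_e(j+1)=i. \tag{4}$$

Suppose that (4) holds. Then $j$ and $j+1$ lie in row band $t$. If $t\le s_e$, then $\pi_e$ equals $o_e$ throughout this band. Thus $i\in O_t$ and $\rho_t(i)>\rho_t(i+1)$, a contradiction.

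If $t>s_e$, put $i^*=o_e+t-s_e$. Within the band, $\pi_e$ equals $i^*-1$ up to row $\rho_t(i^*)$ and equals $i^*$ after it. Hence $i^*\in\{i,i+1\}$, so $j=\rho_t(i^*)$. Then $\pi_e(j)\ne\pi_e(j+1)$, again a contradiction.

Write $\bar\imath=\min\{n,\max\{0,i\}\}$ and define

$$\begin{aligned}
a_{ij}&=2|\{t:j\ge j_t-n+\bar\imath\}|-2|\{t:j>\rho_t(i)\}|,\\
b_{ij}&=2|\{e:\pi_e(j)<i\}|-2\theta_i.
\end{aligned}$$

Thus $a_{ij}=2$ if $j_t-n+\bar\imath\le j\le\rho_t(i)$ for some $t$, and $a_{ij}=0$ otherwise. The bounds (2) and condition (C1) follow from the ranges and monotonicity of the staircases.

For (C2), suppose that $a_{i+1,j}>a_{i,j+1}$. The first count in the formula for $a$ is no larger at $(i+1,j)$ than at $(i,j+1)$. So some $t$ has $\rho_t(i)\le j\le\rho_t(i+1)$, which is the first half of (4). Similarly, since $\theta$ is nondecreasing, $b_{i+1,j+1}>b_{ij}$ gives an $e$ with $\pi_e(j+1)\le i\le\pi_e(j)$. This is the second half of (4). The two inequalities therefore cannot both hold.

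For (C3), first let $0\le i<n$. The first count is the same at $(i,j)$ and $(i+1,j+1)$, and the second count does not decrease. Hence $a_{i+1,j+1}\le a_{ij}$. For all other $i$, the entries of $b$ in columns $i$ and $i+1$ vanish.

*Part (c).* Suppose that such numbers exist. For $e\in\{2h-1,2h\}$, put $\gamma_e=2e-1-4h$. Then $b^+_{l_e}=\gamma_e-1$ and $b^-_{r_e}=\gamma_e+1$. Also $a^-_{j_t}=2$ and $a^+_{j'_t}=0$. The relaxed bounds give

$$b_{l_e,j}<\gamma_e<b_{r_e,j},\qquad a_{i,j_t}>1>a_{i,j_t'}$$

for all $i,j$ in range. We can therefore define

$$\pi_e(j)=\max\{i\in[l_e,r_e):b_{ij}<\gamma_e\},\qquad 
\rho_t(i)=\max\{j\in[j_t,j'_t):a_{ij}>1\}.$$

By (C1), $\pi_e$ is nondecreasing and $\rho_t$ is nonincreasing. Situation (4) cannot occur. It would give $a_{i+1,j}>1\ge a_{i,j+1}$ and $b_{i+1,j+1}\ge\gamma_e>b_{ij}$, contrary to (C2).

Say that $e$ *rests at $i$ in band $t$* if $\pi_e(j_t)=\pi_e(j'_t)=i$. Since (4) is excluded, this forces $\rho_t(i+1)<\rho_t(i)$. The function $\rho_t$ decreases at most $c_t$ times. So in band $t$ there are at most $c_t$ columns at which some $e$ rests.

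Let $J_e$ be the set of bands in which $e$ rests. Since $\pi_e$ increases at most $r_e-l_e-1$ times, we have $|J_{2h-1}|\ge g(x_h)$ and $|J_{2h}|\ge g(y_h)$. If $2h-1$ and $2h$ never rest at the same column in the same band, give these two sets to triple $h$.

Otherwise both rest at some column $i$ in some band $t$. Then $\pi_{2h}$ increases in at most $i-l_{2h}$ earlier bands, and $\pi_{2h-1}$ increases in at most $r_{2h-1}-1-i$ later bands. By (3), we get $|J_{2h-1}\cup J_{2h}|\ge g(z_h)$. Give this single set to triple $h$.

Different triples use disjoint ranges of columns. Hence the assigned sets that contain a given $t$ account for distinct resting columns in band $t$, and there are at most $c_t$ of them. By Proposition 1, the instance is a yes-instance. $\square$

## 3. Approximation Lower Bound for a Convex Grid

We now prove the main result.

**Theorem 2.** *Fix an integer $k\ge3$ and a number $0<\eta<1$. Consider the CPP on convex grids with $P\le8\sqrt A$, with $\alpha=1$, and with an integer $\beta\le P^\eta$ given in the input. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm does either of the following on all these instances:*

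*(i) compute a number within $\sigma P^{1-\eta}$ of $\mathrm{OPT}(G)$;*

*(ii) find a covering path of cost at most $\big(1+(P/A)^{1+\eta}\big)\mathrm{OPT}(G)$.*

The restriction $P\le8\sqrt A$ places us in the regime $A\gg kP$, where (1) is strongest. There the ratio $1+O(A^{-1/2})$ of [11] cannot be improved to $1+A^{-1/2-\eta}$. In particular, there is no fully polynomial approximation scheme. Part (i) also concerns the use of (1) as a cost estimate. No efficiently computable correction term, however it depends on the shape, reduces the error to $\sigma P^{1-\eta}$.

Our grid is a large square with a thin tail, and the tail consists of many copies of one piece. A piece can be covered by a certain number $N$ of stops exactly when the NMTS instance is a yes-instance. Repeating the piece amplifies the difference, as in the standard argument against additive approximation [7]. We then compare the optimal costs of the square with and without its tail.

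### 3.1 Grid Construction

From now on we use the coordinates $u=x+y$ and $v=y-x$. The $l_1$ distance becomes the maximum norm, so a stop covers an axis-parallel square of side $S=2k\ge6$. The original integer points become the points of $\mathbb Z^2$ with $u+v$ even. We keep calling these *integer points*. Lengths, areas and perimeters of grids still refer to the original coordinates.

A *zigzag* is a continuous function that has slope $\pm1$ between consecutive integers and whose graph passes through an integer point above each integer. Its graph follows the sides of the original unit squares.

**Proposition 2.** *Let $\varphi\le\tau$ be zigzags on an interval $[u^-,u^+]$ with integer ends, and suppose that they agree exactly at the two ends. The region $F$ between their graphs is a convex grid of perimeter $2(u^+-u^-)$. There is a map from the plane onto $F$ that fixes $F$, does not increase distances, and sends integer points to integer points.*

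*Proof.* The region is a simple polygon bounded by $2(u^+-u^-)$ sides of unit squares. The original horizontal and vertical lines now have slope $\pm1$. Along such a line, $v-\varphi(u)$ and $v-\tau(u)$ are monotone, so the line meets $F$ in an interval.

For the map, send $(u,v)$ to $(\bar u,\bar v)$. Here $\bar u$ is the point of $[u^-,u^+]$ nearest to $u$, and $\bar v$ is the median of $\varphi(\bar u)$, $v$ and $\tau(\bar u)$. Both coordinates are 1-Lipschitz in the maximum norm. The other two properties are immediate. $\square$

We call this map the *projection* onto $F$. Projecting a stop does not uncover any point of $F$.

Take $m$, $n$ and the bounds from Theorem 1. Put $d_j=2(m-j)$ and

$$\mathcal N=\{(i,-1):-2m-1\le i\le n+2m\}\ \cup\ \{(i,j):0\le j<m,\ -d_j\le i<n+d_j\}.$$

This index set is a trapezoid with $W=n+4m+2$ columns. Its size $N$ is at most $W^2$. Let $I_i=[Si,Si+S]$. For $0\le j<m$, the two ends of row $j$ will be at

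$$\lambda_j=-Sd_j+a_j^+,\qquad \mu_j=S(n+d_j)+a_j^- .$$

Define

$$\begin{aligned}
\varphi_0(u)&=\max_i\big(-S+b_i^+-\operatorname{dist}(u,I_i)\big),\\
\tau_0(u)&=\min\Big\{\min_i\big(Sm+b_i^-+\operatorname{dist}(u,I_i)\big),\ \min_{0\le j<m}\big(Sj+\operatorname{dist}(u,\mathbb R\setminus(\lambda_j,\mu_j))\big)\Big\}.
\end{aligned}$$

Both functions are 1-Lipschitz and take even values at even integers. Let $\varphi$ be the largest 1-Lipschitz function that agrees with $\varphi_0$ at the even integers. Let $\tau$ be the smallest one that agrees with $\tau_0$ there. Then $\varphi$ and $\tau$ are zigzags, and

$$\varphi_0\le\varphi\le -S+1,\qquad -1\le\tau\le\tau_0 .$$

Put $u_0=-S(2m+1)$. The *piece* is

$$K=\{(u,v):u_0\le u\le u_0+SW,\ \varphi(u)\le v\le\tau(u)\}.$$

At both ends of $K$ we have $\varphi=-S$ and $\tau=0$.

**Proposition 3.** *(a) We have $\varphi(Si+4)=-S+b_i^+$ for all $i$, and $\tau(Si+4)=Sm+b_i^-$ for $0\le i\le n$.*

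*(b) For $0\le j<m$ and $\lambda_j\le u\le\mu_j$, we have $\tau(u)\ge Sj+\min\{1,\,u-\lambda_j,\,\mu_j-u\}$.*

*Proof.* (a) The point $Si+4$ is at distance at least $2$ from $I_{i+1}$, and at least $4$ from every $I_{i'}$ with $i'\ne i,i+1$. Adjacent column bounds differ by at most $2$, and any two differ by at most $4$. So the term of column $i$ attains the maximum in $\varphi_0$ and the first inner minimum in $\tau_0$. For $0\le i\le n$, the term of row $j$ in $\tau_0$ is at least $Sj+Sd_j-4\ge Sm$.

(b) On $[\lambda_j,\mu_j]$, the column terms of $\tau_0$ and the terms of rows above $j$ are at least $Sj+2$. For $j'<j$, both $\lambda_j-\lambda_{j'}$ and $\mu_{j'}-\mu_j$ are at least $2S(j-j')-2\ge S(j-j')$. So the term of row $j'$ is at least that of row $j$. It follows that $\tau\ge Sj+2$ at every even integer in $[\lambda_j+2,\mu_j-2]$. The claim follows because $\tau$ is 1-Lipschitz. $\square$

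For integers $R\ge1$ and $D\ge k$, put $u_1=u_0+(R+1)SW$. The grid $G$ is the union of three parts:

- the square $G_0=\{|u-(u_0+k-D)|+|v+k|\le D\}$, which is a $D\times D$ grid in the original coordinates;
- the pieces $K+(cSW,0)$ for $c=0,1,\dots,R$;
- the cap $\{u\ge u_1,\ u-u_1+|v+k|\le k\}$.

The line $u=u_0$ meets $G_0$ in the segment $-S\le v\le0$. The part of $G_0$ to the right of this line lies in $K$, by the Lipschitz property. Thus both $G_0$ and $G$ are regions of the kind in Proposition 2. They are convex grids, with perimeters $4D$ and $4D+2(R+1)SW$.

### 3.2 Stop Selection

**Proposition 4.** *For a yes-instance, $K$ is covered by $N$ squares of side $S$ centered at integer points.*

*Proof.* Take the array of Theorem 1(b), and put

$$Q_{ij}=(Si+a_{ij},\,Sj+b_{ij})+[0,S]^2 . \tag{5}$$

The entries are even, so the centers are integer points.

We first show that these squares cover the plane. Any point can be written as $(S(i+1)+u',\,S(j+1)+v')$ with $2-S\le u'\le2$ and $-4\le v'\le S-4$. It lies in

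$$\begin{array}{ll}
Q_{ij}\ \text{ iff }\ u'\le a_{ij},\ v'\le b_{ij}; & Q_{i+1,j}\ \text{ iff }\ u'\ge a_{i+1,j},\ v'\le b_{i+1,j};\\[2pt]
Q_{i,j+1}\ \text{ iff }\ u'\le a_{i,j+1},\ v'\ge b_{i,j+1};\quad & Q_{i+1,j+1}\ \text{ iff }\ u'\ge a_{i+1,j+1},\ v'\ge b_{i+1,j+1}.
\end{array}$$

Suppose that it lies in none of the four. If $u'>a_{ij}$, then (C1) gives in turn $v'>b_{i+1,j}$, $u'<a_{i+1,j+1}$ and $v'<b_{i,j+1}$. This contradicts (C3). Otherwise $v'>b_{ij}$, and (C1) gives in turn $u'>a_{i,j+1}$, $v'<b_{i+1,j+1}$ and $u'<a_{i+1,j}$. This contradicts (C2).

Next we show that $Q_{ij}$ misses the interior of $K$ when $(i,j)\notin\mathcal N$.

- If $j\le-2$, then $a_{ij}=0$. Each point of the square has $u\in I_i$ and $v\le-S+b_i^+\le\varphi(u)$.
- If $j\ge m$, then $a_{ij}=0$. Each point has $u\in I_i$ and $v\ge Sm+b_i^-\ge\tau(u)$.
- If $j=-1$, then $a_{ij}=0$. Each point has $u\le u_0$ or $u\ge u_0+SW$.
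- If $0\le j<m$, then $b_{ij}=0$. Each point has $u\le\lambda_j$ or $u\ge\mu_j$, and therefore $v\ge Sj\ge\tau(u)$.

Since $K$ is the closure of its interior, the $N$ squares indexed by $\mathcal N$ cover it. $\square$

### 3.3 Stop Count Lower Bound

Consider any finite family of axis-parallel squares of side $S$ that covers $G$. Choose $\xi\in(4,\frac{17}4)$ and $\zeta\in(\frac12,1)$ so that no side of a square lies on a line $u=Si+\xi$ or $v=Sj+\zeta$. Each square then contains exactly one of the points

$$w_{ij}=(Si+\xi,\,Sj+\zeta),$$

which we call its *reference point*. The square *belongs to piece $c$* if the $u$-coordinate of its reference point lies between $u_0+cSW$ and $u_0+(c+1)SW$. No square belongs to two pieces.

**Proposition 5.** *For a no-instance, at least $N+1$ squares belong to each piece.*

*Proof.* By translation it suffices to treat $K$. Suppose that at most $N$ squares belong to it.

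For $(i,j)\in\mathcal N$, the point $w_{ij}$ lies in $K$. This follows from Proposition 3(a) when $j=-1$. For $j\ge0$, it follows from Proposition 3(b), because $\lambda_j+2\le Si+\xi\le\mu_j-\frac74$. Hence each such $w_{ij}$ lies in exactly one square $Q_{ij}$, and no other square belongs to the piece. Define $a_{ij}$ and $b_{ij}$ by (5). We will use the fact that a square contains only points at distance less than $S$ from its reference point.

*Conditions (C1) and (C2).* For $j\ge0$, the segment between adjacent reference points of row $j$ lies in $K$, by Proposition 3(b). The segment between adjacent reference points of a column also lies in $K$. Only the two squares at its ends can meet such a segment. This gives (C1) along all rows $j\ge0$ and along all columns of $\mathcal N$.

If (C2) fails at $(i,j)$ with $0\le i<n$ and $0\le j<m-1$, choose

$$a_{i,j+1}<u'<a_{i+1,j},\qquad b_{ij}<v'<b_{i+1,j+1}.$$

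The point $(S(i+1)+u',\,S(j+1)+v')$ lies in the box spanned by the four reference points, and hence in $K$. It lies in none of their four squares, and no other square can reach it. So (C2) holds.

*Column bounds.* Only $Q_{i,-1}$ can cover the lowest point of $K$ on the line $u=Si+\xi$. Proposition 3(a) and the Lipschitz property give $b_{i,-1}\le b_i^++\frac14$. By (C1),

$$b_{ij}\le b_i^++\tfrac14\le\tfrac14\qquad\text{for all }(i,j)\in\mathcal N. \tag{6}$$

For $0\le i\le n$, only $Q_{i,m-1}$ can cover the highest point of $K$ on this line. In the same way we get $b_{ij}\ge b_i^--\frac14$ throughout the column.

*Row bounds.* Fix $0\le j<m$ and let $i=n+d_j$. The point $(\mu_j-\frac12,\,Sj+\frac12)$ lies in $K$, by Proposition 3(b). A square that covers it has its reference point in column $i-1$ or $i$, and in row $j-1$ or $j$. All four of these reference points lie in the range of the piece.

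There is no square with reference point $w_{ij}$, because $(i,j)\notin\mathcal N$. By (6), the two squares in row $j-1$ do not reach above $Sj+\frac14$. So the point lies in $Q_{i-1,j}$, and $a_{i-1,j}\ge a_j^--\frac12$.

The same argument applied to the point $(\lambda_j+\frac12,\,Sj+\frac12)$ gives $a_{-d_j,j}\le a_j^++\frac12$. By (C1), both bounds hold along the whole row.

The numbers $a_{ij},b_{ij}$ with $0\le i\le n$ and $0\le j<m$ now contradict Theorem 1(c). $\square$

### 3.4 Path Generation and Cost

We turn the difference in stop count into a difference in cost. Set

$$\alpha=1,\qquad \beta=32kW^2,\qquad R\ge\beta,\qquad D=SWR,\qquad \Delta=\beta R(N+1).$$

Both $G_0$ and $G$ then have area at least $D^2$ and perimeter between $4D$ and $8D$. So both satisfy

$$R\le P\le16kWR,\qquad P\le8\sqrt A. \tag{7}$$

**Proposition 6.** *For a no-instance, $\mathrm{OPT}(G)-\mathrm{OPT}(G_0)\ge\Delta$. For a yes-instance, $\mathrm{OPT}(G)-\mathrm{OPT}(G_0)\le\Delta-\beta R/2$.*

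*Proof.* For a no-instance, take any covering path of $G$. By Proposition 5, at least $R(N+1)$ of its squares belong to pieces $1,\dots,R$. These squares lie in the half-plane $u>u_0+SW-S$, so they miss $G_0$. Skip their stops and project the remaining stops onto $G_0$. The result is a covering path of $G_0$ that is no longer and has at least $R(N+1)$ fewer stops.

For a yes-instance, start with an optimal covering path of $G_0$. Add the stops of Proposition 4 for each piece, and one more stop at the tip $(u_1+k,-k)$ of the cap. Project the new stops onto $G$. There are at most $N'=(R+1)N+1\le2RW^2$ new stops, and $G$ is now covered.

Join two stops when their squares intersect. This graph is connected, because the squares cover the connected set $G$ and each of them meets it. Hence at most $N'$ edges, each of length at most $2k$, attach all new stops to the old path. Traversing these edges in both directions and shortcutting adds length at most $4kN'\le\beta R/4$.

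Since $R\ge4(N+1)$, the new stops cost at most

$$\beta N'=\Delta-\beta(R-N-1)\le\Delta-3\beta R/4 .$$

Adding the two amounts gives the claim. $\square$

### 3.5 Proof of Theorem 2

Suppose that we can compute $\mathrm{OPT}(G_0)$ and $\mathrm{OPT}(G)$, each with error at most $128$ times the perimeter of its grid. By (7), we then know their difference with error at most $256\cdot16kWR$. The gap in Proposition 6 is $\beta R/2=16kW^2R$. Since $W>512$, the error is less than half the gap, and we can decide the NMTS instance.

Take $R=\beta^{\lceil1/\eta\rceil}$. Both grids have polynomial size, and both satisfy $\beta\le P^\eta$ and $P\le8\sqrt A$.

For (i), putting $d=2k$ in (1) gives $\sigma\le(2k+\beta)/(2k^2)\le\beta$. The permitted error is therefore at most $\beta P^{1-\eta}\le P$.

For (ii), place a stop at one corner of every unit square and connect the stops by a doubled spanning tree, as in Proposition 6. This shows that $\mathrm{OPT}\le(\beta+4k)A\le2\beta A$. Since $P/A\le64/P$, the permitted error is at most

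$$2\beta A\,(P/A)^{1+\eta}\le2\beta P\,(64/P)^\eta\le128P .$$

In either case, a polynomial-time algorithm would decide NMTS. $\square$

### 3.6 Stronger Bound and Other Variants

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$ [8]. Under this hypothesis, the perimeter term is optimal up to a polylogarithmic factor.

**Theorem 3.** *Fix an integer $k\ge3$ and assume ETH. There is a constant $\kappa$ such that no polynomial-time algorithm computes $\mathrm{OPT}(G)$ within $\sigma P/(\log_2P)^\kappa$ on all convex grids with $P\le8\sqrt A$, $\alpha=1$ and integer $\beta\le(\log_2P)^\kappa$.*

*Proof.* Reduce a formula with $s$ clauses to unary NMTS in polynomial time. For some constant $\kappa$ and all large $s$, our construction then has $\beta\le s^{\kappa/2}$. Take $R=2^{\lceil\sqrt s\rceil}$, which is at least $\beta$ for large $s$. By (7), both grids satisfy $(\log_2P)^\kappa\ge\beta\ge\sigma$, so the permitted error is at most $P$. As in Section 3.5, we can decide the formula, now in time $2^{O(\sqrt s)}$. $\square$

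The construction also gives a many-one reduction for the bi-objective decision problem. Take $R=2$ and $D=k$. For a yes-instance, $3N+2$ stops suffice, with one at each end of $G$, and they lie on a path of length at most $4k(3N+2)$. For a no-instance, at least $3N+3$ stops are needed. So for each fixed integer $k\ge3$, it is NP-hard to decide whether a convex grid has a covering path within given limits on $L$ and $T$.

All these results remain true when stops must be integer points. The stops that we select are integer points, and projection preserves this property.

They also remain true in the street model of [10], where stops are integer points and only the sides of the unit squares must be covered. Here we use the argument of [10, Proposition 2]. The midpoint of a side is at half-integer distance from every stop, so a covered midpoint is within $k-\frac12$ of a stop. Every point of a unit square is within $\frac12$ of such a midpoint. Covering the sides therefore covers the grid.

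## 4. Conclusion and Discussion

For each fixed integer radius $k\ge3$, with the weights given in the input, we have determined the exponent of the best polynomial-time guarantee on convex grids, assuming $\mathsf P\ne\mathsf{NP}$. The up-and-down path of [11] has additive error $O(\sigma P)$, and the error $\sigma P^{1-\eta}$ is unattainable for every $\eta>0$. This holds even for a square with one thin tail, and even if only the optimal value is required.

The result leaves room for a smaller constant in front of $P$, and for approximation schemes with fixed accuracy. It does not cover small or non-integer radii.

Our reduction also needs $\beta/\alpha$ to grow, although polylogarithmic growth suffices under ETH. For a constant ratio, the best spacing $d$ in (1) stays bounded away from $2k$, so good covers overlap throughout the region and the reference points no longer determine the stop count. Whether the CPP on convex grids is NP-hard for constant $k$, $\alpha$ and $\beta$ remains open.
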